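\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ups}{\Upsilon}

\title{Sharp width--depth bounds for exact ReLU realization of affine refinement
iterates via homogeneous lifts and finite colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector-valued recursions
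\[
\gamma_{r+1}(x)=\sum_{j\in J}a_j^{[r]}\gamma_r(\varphi_jx)+B_r(x)
\]
with expanding affine maps \(\varphi_j\) and compactly supported continuous piecewise linear data.
On lattices, \(\gamma_n\) is known to have an exact ReLU realization of fixed width and depth
\(O(n)\). We determine how much width is needed at a prescribed depth.

For \(M\)-ary refinement on the line, width \(O(M^{n/L})\) suffices at every depth \(L\ge1\), and
this is optimal up to a constant factor. For an integer dilation matrix \(A\) in any dimension,
the worst-case depth at large width \(W\) is asymptotic to \(n\log\rho(A)/\log W\) for stationary
masks, where \(\rho(A)\) is the spectral radius, and to \(n\log|\det A|/\log W\) for
stage-dependent masks.

We also extend the fixed-width theorem, with uniformly bounded weights, from lattices to all
systems of finite type, including Pisot dilations and crystallographic rules. The constructions
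evaluate the forcing sum in one forward pass and use no residual memory.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A ReLU network with \(L\) hidden layers of width \(W\) has at most \((W+1)^L\) affine pieces along
a line, and compositions of sawtooth functions show that such growth occurs \cite{telgarsky}.
Refinement iterates form a much richer family of functions with exponentially many pieces.
Daubechies et al.\ \cite{refinable} proved that the \(n\)-th scalar binary refinement of a
compactly supported continuous piecewise linear (CPwL) function is the output of a network of
fixed width and depth \(O(n)\). Bolorkhuu and Gantumur extended this to matrix masks and integer
dilations \cite{loop}. In \cite{affine} they proved the same bounds for the affine operator
\begin{equation}\label{eq:intro}
(\mathcal W\gamma)(t)=\sum_{j\in\Z}a_j\gamma(Mt-j)+B(t),\qquad a_j\in\R^{p\times p},
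\end{equation}
with a finitely supported mask and \(M\ge3\), using weights exponential in \(n\).

The theory has since been extended to \(M=2\) \cite{binary} and to stage-dependent binary masks
\cite{liwang}; a planar homogeneous case is in \cite{tensor}. The strongest result known to us is
that of Gantumur and Bolorkhuu \cite{atlas}, reproved by Gantumur in \cite{period}. It gives fixed
width and depth \(O(n)\) for every expanding lattice endomorphism in every dimension, with
stage-dependent masks and forcing, and with uniformly bounded weights when the data are bounded.

Two questions remain. The first is whether refinement iterates can be realized as efficiently as
the piece count allows. The iterate \(\mathcal W^n\gamma\) can have \(M^n\) pieces, so depth \(L\)
calls for width about \(M^{n/L}\). Grouping steps in the earlier affine constructions does not
reach this bound. They spend several layers on each step and traverse the residual orbit twice,
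and a constant factor lost in the depth is a constant factor lost in the \emph{exponent} of the
width. The second question is whether a lattice is needed. The earlier proofs follow the dynamics
induced on a torus, and a dilation such as the golden ratio preserves no lattice in \(\R\).

Our basic device is a homogeneous lift. A network cannot multiply two variables, but for \(u\ge0\)
it can compute \(u\,g(y)\) from the pair \((u,uy)\), with the same depth as a network for \(g\).
This is the perspective construction of convex analysis \cite{rockafellar}. We combine it with a
compactly supported substitute for \(y\mapsto(1,y)\), so that every term of the cascade carries
its own weight and position. Terms with disjoint supports can then share registers. We assign the
registers by a finite quotient of the group generated by the refinement maps. On a lattice this
is essentially the coset indexing of \cite{period}.

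In several dimensions, sharp bounds need a second construction, in which digit extraction and
matrix multiplication run as a pipeline. Rounding errors are removed by a median of shifted
copies. We take this idea from approximation theory \cite{lsyz,siegel,nagler}; here only the
digits are computed at shifted points, so the result is exact.

\subsection{Main results}

Depth means the number of hidden layers, and \emph{coefficients} means weights and biases. Our
first result sharpens the main theorem of \cite{affine}, which corresponds to \(L=n\).

\begin{theorem}[Optimal width on the line]\label{thm:intro-line}
Let \(M\ge2\), let \(\mathcal W\) be as in \eqref{eq:intro}, and let \(\gamma,B\) be compactly
supported and CPwL. There are constants \(C,\Lambda\) such that, for all \(n,L\ge1\), the iterate
\(\mathcal W^n\gamma\) has an exact ReLU realization with
\[
\text{depth}\le L,\qquad \text{width}\le CM^{n/L},\qquad
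\text{coefficients bounded by }\Lambda^{1+n/L}.
\]
For each \(M\) there are a scalar example and \(c>0\) such that, for all \(n,L\ge1\), every
realization of depth \(L\) has width at least \(cM^{n/L}\).
\end{theorem}

For a dilation matrix, both the spectral radius and the determinant are candidates to replace
\(M\). Each is the right one for a natural class of masks.

\begin{theorem}[Informal statement for lattices]\label{thm:intro-lattice}
Consider affine refinement on \(\Z^d\) with an expanding integer matrix \(A\). There are constants
\(C,c_0\) such that, for all \(n,L\ge1\), the \(n\)-th iterate has an exact realization of depth
\(L+c_0\) and width at most
\[
C\|A^{\lceil n/L\rceil}\|\ \text{ for a stationary mask},\qquad
C|\det A|^{n/L}\ \text{ for stage-dependent masks}.
\]
For every \(A\), there are scalar examples of the two kinds that require width
\(c\,\rho(A)^{n/L}\) and \(c\,|\det A|^{n/L}\), respectively, at depth \(L\).
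\end{theorem}

For \(A=2I_d\), the two widths are \(2^{n/L}\) and \(2^{dn/L}\). This separation is invisible in
the estimate ``fixed width, depth \(O(n)\)''. The precise statements are
Proposition~\ref{prop:pipeline}, Theorems~\ref{thm:lattice} and~\ref{thm:lower}, and
Corollary~\ref{cor:least-depth}.

Finally, Theorem~\ref{thm:finite-type} gives fixed width, linear depth and, for bounded data,
uniformly bounded coefficients for every system of affine maps of finite type. This contains the
architectural bounds of \cite{atlas,period} and their uniform coefficient bound for bounded data.
It also covers Pisot dilations, for which we again obtain the optimal width at every depth.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up refinement systems and their colorings.
Section~\ref{sec:forward} develops the homogeneous lift and proves the finite-type theorem,
including the upper bound on the line. Section~\ref{sec:lattice} builds the lattice pipeline.
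The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:examples} treats examples
without a lattice. Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

This section collects the network conventions, the expansion of an iterate into weighted copies of
the data, and the counting estimates used later.

\subsection{Network classes}

Let \(\Ups_{W,L}(\ReLU;d,p)\) be the set of maps \(\R^d\to\R^p\) computed by fully connected ReLU
networks with at most \(L\) hidden layers, at most \(W\) neurons in each, and an affine output
layer. We abbreviate it to \(\Ups_{W,L}\). A \emph{readout} of a layer is an affine function of
its neurons.

\begin{remark}\label{rem:basic}
The following facts are elementary.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A compactly supported CPwL function on \(\R\) equals \(\sum_\tau c_\tau\ReLU(t-\tau)\), where
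\(\tau\) runs over its breakpoints and \(c_\tau\) is the jump of its slope.
\item The identity \(v=\ReLU(v)-\ReLU(-v)\) carries a number through a layer. After padding to
equal depth in this way, networks can be run in parallel, and their widths add.
\item Under composition, depths add. Two adjacent affine maps with coefficients at most \(H\ge1\),
joined through \(\R^s\), merge into one with coefficients at most \((s+1)H^2\).
\item Clamping to a cube takes one hidden layer. The median of \(2d+1\) numbers is a maximum of
minima, and so has a network depending only on \(d\).
\item A map in \(\Ups_{W,L}\) has at most \((W+1)^L\) affine pieces on any line, because each layer
cuts each existing piece at no more than \(W\) points.
\end{enumerate}
\end{remark}

\subsection{Refinement systems and the cascade expansion}

A \emph{refinement system} is a finite family \((\varphi_j)_{j\in J}\) of invertible affine maps of
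\(\R^d\), with no common fixed point, whose inverses are \(\eta\)-contractions for some norm
\(|\cdot|\) and some \(\eta<1\). We study
\begin{equation}\label{eq:recursion}
\gamma_{r+1}(x)=\sum_{j\in J}a_j^{[r]}\gamma_r(\varphi_jx)+B_r(x),
\qquad a_j^{[r]}\in\R^{p\times p}.
\end{equation}
Throughout, the maps \(\gamma_0,B_0,B_1,\ldots:\R^d\to\R^p\) vanish outside one compact set and
belong to one class \(\Ups_{w_0,\ell_0}\). This holds whenever they lie in the span of finitely
many compactly supported CPwL maps, since each such map is a network \cite{relu-fem}.

We call the data \emph{bounded} if the mask entries and the coefficients of these networks have a
common bound. We call the masks \emph{finite-valued} if all their entries lie in one finite set.
Stationary recursions have both properties. The positive constants \(C,c,\Lambda\) may change from
line to line. They depend only on the system, \(p,w_0,\ell_0\), the compact set, and the finite set
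of entries when there is one. Constants in coefficient estimates may also depend on the bound for
the data.

When \(d=1\), we may take \(\ell_0=1\) after enlarging \(w_0\), by Remark~\ref{rem:basic}(i) and
(v). Bounded data remain bounded, since their slopes and breakpoints are bounded.

\paragraph{Nonnegative masks.}
Write each mask matrix as \(a=a^+-a^-\), using entrywise positive and negative parts. Replace it by
\(\left(\begin{smallmatrix}a^+&a^-\\a^-&a^+\end{smallmatrix}\right)\), and replace the data by
\((\gamma_0,0)\) and \((B_r,0)\). The difference of the two halves of the new iterates satisfies
\eqref{eq:recursion}, and the properties above are preserved. In all upper bounds we therefore
assume that \emph{the masks are entrywise nonnegative}.

\paragraph{Support windows.}
After increasing \(\eta<1\) slightly, we may assume that the norm is polyhedral, say
\(|y|=\max_{v\in\mathcal V}v\cdot y\) with \(\mathcal V\) finite. Put
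\(K_0:=\{|y|\le R\}\) and \(K_1:=\{|y|\le R+2\}\). We fix \(R\) so large that \(K_0\) contains the
supports of the data and \(\eta(R+2)+\max_j|\varphi_j^{-1}(0)|\le R\). Then
\begin{equation}\label{eq:windows}
\varphi_j^{-1}(K_1)\subset K_0\subset K_1,\qquad j\in J.
\end{equation}

\paragraph{The cascade expansion.}
Fix \(n\ge1\), and number the stages from coarse to fine. For \(0\le i<n\), set
\(a_{i,j}:=a_j^{[n-1-i]}\) and \(g_i:=B_{n-1-i}\). Set \(g_n:=\gamma_0\), and let all remaining
\(a_{i,j}\) and \(g_i\) be zero. Let \(\Psi_k\) be the set of distinct maps
\(\varphi_{j_k}\cdots\varphi_{j_1}\), with \(\Psi_0=\{\mathrm{id}\}\). For \(\psi\in\Psi_k\), define
\[
P_{i,k}(\psi):=\sum_{\varphi_{j_k}\cdots\varphi_{j_1}=\psi}
a_{i,j_1}a_{i+1,j_2}\cdots a_{i+k-1,j_k},\qquad P_{i,0}(\mathrm{id}):=I.
\]
Unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:expansion}
\gamma_n(x)=\sum_{i=0}^{n}\sum_{\psi\in\Psi_i}P_{0,i}(\psi)\,g_i(\psi x).
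\end{equation}
In particular, \(\gamma_n\) vanishes outside \(K_0\). Cutting a word after its \(i\)-th letter gives
\begin{equation}\label{eq:semigroup}
P_{0,i+l}(\psi')=\sum_{\substack{\psi\in\Psi_i,\ \omega\in\Psi_l\\ \omega\psi=\psi'}}
P_{0,i}(\psi)P_{i,l}(\omega).
\end{equation}

\subsection{Finite type and colorings}

The next condition is a level-by-level form of the finite type condition of fractal geometry
\cite{ngaiwang}, expressed through the neighbor maps of \cite{bandtgraf}.

\begin{definition}[Finite type]
A refinement system has \emph{finite type} if, for each compact \(K\subset\R^d\), the set
\[
\mathcal N(K):=\{\psi'\psi^{-1}:\ k\ge0,\ \psi,\psi'\in\Psi_k,\
\psi^{-1}(K)\cap\psi'^{-1}(K)\ne\emptyset\}
\]
is finite.
\end{definition}

\begin{lemma}[Finite coloring]\label{lem:color}
Let \(G\) be the group generated by a system of finite type. There is a homomorphism
\(\col:G\to F\) into a finite group such that distinct \(\psi,\psi'\in\Psi_k\) with
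\(\col\psi=\col\psi'\) satisfy \(\psi^{-1}(K_1)\cap\psi'^{-1}(K_1)=\emptyset\).
\end{lemma}

\begin{proof}
Malcev's theorem \cite{malcev} states that a finitely generated group of invertible matrices over
a field is residually finite: each nonidentity element has a nonidentity image in some finite
quotient. It applies to \(G\subset GL_{d+1}(\R)\). Choose such a quotient for each element of
\(\mathcal N(K_1)\setminus\{\mathrm{id}\}\), and let \(F\) be their product. If \(\psi,\psi'\) have
the same color and their preimages of \(K_1\) meet, then \(\psi'\psi^{-1}\) lies in both
\(\mathcal N(K_1)\) and the kernel. Hence \(\psi=\psi'\).
\end{proof}

We fix such a coloring and put \(q:=\#F\). Every point then belongs to at most \(q\) of the sets
\(\psi^{-1}(K_1)\), \(\psi\in\Psi_k\).

\begin{lemma}[Growth rate]\label{lem:growth}
For a system of finite type there is \(\kappa>1\) such that
\(\kappa^k\le\#\Psi_k\le q\kappa^k\) for all \(k\ge0\).
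\end{lemma}

\begin{proof}
Write \(N_k:=\#\Psi_k\). Since \(N_{k+l}\le N_kN_l\), the limit \(\kappa:=\lim N_k^{1/k}\) exists
and equals the infimum. This gives the lower bound.

If \(\psi'=\omega\psi\) with \(\psi\in\Psi_k\) and \(\omega\in\Psi_l\), then \(\psi\) sends
\(\psi'^{-1}(0)\) to \(\omega^{-1}(0)\in K_1\). Thus each \(\psi'\) has at most \(q\) such
factorizations, and \(N_{k+l}\ge N_kN_l/q\). It follows that \((N_k/q)^t\le N_{tk}/q\), and letting
\(t\to\infty\) gives the upper bound.

Two of the contractions \(\varphi_j^{-1}\) have different fixed points. For large \(t\), their
\(t\)-th powers send \(K_1\) to disjoint subsets of \(K_1\). Hence \(N_{tk}\ge2^k\) and
\(\kappa>1\).
\end{proof}

A \emph{lattice system} has the form \(\varphi_jx=Ax-j\), where \(J\subset\Z^d\) and
\(A\in\Z^{d\times d}\) has all its eigenvalues outside the closed unit disk. Other lattices reduce
to \(\Z^d\) by a change of basis. We may assume \(\#J\ge2\) by adding a zero mask matrix, so this
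is a refinement system for a norm adapted to \(A^{-1}\). We write \(\|\cdot\|\) for the Euclidean
operator norm, and \(\Psi_k=\{x\mapsto A^kx-\lambda:\lambda\in D_k\}\). By \eqref{eq:windows}, one
has \(D_k\subset\Z^d\cap A^kK_1\).

\begin{lemma}[Lattice counts]\label{lem:counts}
Every lattice system has finite type and satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For bounded \(Q\subset\R^d\), one has \(\#\bigl(\Z^d\cap(A^kQ+Q)\bigr)\le C_Q|\det A|^k\).
\item \(\kappa\le|\det A|\), with equality if \(J\) meets every coset of \(A\Z^d\).
\item \(\sum_{l\le k}\|A^l\|\le C\|A^k\|\) and \(\rho(A)^k\le\|A^k\|\le C|\det A|^k\).
\end{enumerate}
\end{lemma}

\begin{proof}
The elements of \(\mathcal N(K)\) are translations by integer vectors in \(K-K\), so there are
finitely many. We now use \(\|A^{-k}\|\le C\eta^k\). The unit cubes centered at the points in (i)
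lie in the image under \(A^k\) of a fixed ball, and (i) follows by comparing volumes. This implies
the inequality in (ii). If the \(j_l\) range over a complete residue system, then the sums
\(\sum_{l<k}A^lj_l\) are distinct, which gives equality.

The first estimate in (iii) follows from \(\|A^l\|\le C\eta^{k-l}\|A^k\|\). The spectral radius
never exceeds the norm. Finally, the singular values of \(A^k\) are bounded below independently
of \(k\) and have product \(|\det A|^k\).
\end{proof}

\section{Forward evaluation and the finite-type theorem}\label{sec:forward}

In this section the system has finite type. We show that networks for short pieces of the cascade
can be chained with no additional layers and with only a constant factor in width.

\subsection{The homogeneous lift}

Given a network \(g\) on \(\R^d\), define a network \(g^\sharp\) with input
\((u,v)\in[0,\infty)\times\R^d\) as follows. Add to each hidden layer one neuron carrying \(u\),
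and replace every bias \(b\) by \(bu\). The depth is unchanged, and the only new coefficients are
\(0\) and \(1\). Since \(g^\sharp\) has no biases, it is positively homogeneous. Therefore
\begin{equation}\label{eq:perspective}
g^\sharp(u,uy)=u\,g(y),\qquad u\ge0,\quad y\in\R^d.
\end{equation}

We need a compactly supported version of \(y\mapsto(1,y)\). Put
\(\pi_t(y):=\sum_{v\in\mathcal V}\ReLU(v\cdot y-t)\). This function vanishes for \(|y|\le t\) and
is at least \(|y|-t\) everywhere. Define \(\Theta:=(\theta,\sigma):\R^d\to[0,1]\times\R^d\) by
\[
\theta(y):=\ReLU\bigl(1-\pi_R(y)\bigr),\qquad
\sigma(y):=\ReLU\bigl(y-D\pi_{R+1}(y)\mathbf1\bigr)-\ReLU\bigl(-y-D\pi_{R+1}(y)\mathbf1\bigr).
\]
Outside \(K_1\) one has \(\pi_{R+1}(y)\ge|y|/(R+2)\). We can thus fix \(D\) so large that
\(\sigma\), and hence \(\Theta\), vanishes outside \(K_1\). The map \(\Theta\) has a network of
depth two. If \(d=1\), it has one of depth one, by Remark~\ref{rem:basic}(i).

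\begin{lemma}[Exact readout from the lift]\label{lem:readout}
If the network \(g\) vanishes outside \(K_0\), then
\[
g^\sharp\bigl(u\,\Theta(y)\bigr)=u\,g(y),\qquad u\ge0,\quad y\in\R^d.
\]
\end{lemma}

\begin{proof}
By homogeneity we may take \(u=1\). If \(y\in K_0\), then \(\Theta(y)=(1,y)\), and
\eqref{eq:perspective} applies. Suppose that \(y\notin K_0\), so that \(g(y)=0\).

If \(\theta(y)>0\), then \(|y|<R+1\) and \(\sigma(y)=y\). Since \(|y/\theta(y)|\ge|y|>R\), we get
\(g^\sharp(\Theta(y))=\theta(y)\,g(y/\theta(y))=0\). If \(\theta(y)=0\), then continuity of
\(g^\sharp\) and boundedness of \(g\) give
\(g^\sharp(\Theta(y))=\lim_{t\downarrow0}t\,g(\sigma(y)/t)=0\).
\end{proof}

\subsection{Block maps and their composition}

For \(i\ge0\), \(m\ge1\), \(b\in F\) and \(\mu,\nu\in\{1,\ldots,p\}\), define
\[
h_{i,m}(y):=\sum_{l=0}^{m-1}\sum_{\psi\in\Psi_l}P_{i,l}(\psi)\,g_{i+l}(\psi y),
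\qquad
X_{i,m}^{b,\mu\nu}(y):=\sum_{\substack{\psi\in\Psi_m\\ \col\psi=b}}
P_{i,m}(\psi)_{\mu\nu}\,\Theta(\psi y).
\]
The \emph{block map} \(\Phi_{i,m}\) consists of \(h_{i,m}\) and all the \(X_{i,m}^{b,\mu\nu}\). It
has \(p+qp^2(d+1)\) components, a number independent of \(i\) and \(m\). By \eqref{eq:windows}, it
vanishes outside \(K_0\). By \eqref{eq:expansion}, one has \(h_{0,m}=\gamma_n\) for \(m\ge n+1\).

\begin{lemma}[Forward recursion]\label{lem:forward}
For \(i,m\ge1\), one has
\begin{align*}
h_{0,i+m}^{\mu}
&=h_{0,i}^{\mu}+\sum_{b,\nu}\bigl(h_{i,m}^{\nu}\bigr)^\sharp\circ X_{0,i}^{b,\mu\nu},\\
X_{0,i+m}^{b',\mu\nu'}
&=\sum_{b,\nu}\bigl(X_{i,m}^{b'b^{-1},\nu\nu'}\bigr)^\sharp\circ X_{0,i}^{b,\mu\nu}.
\end{align*}
\end{lemma}

\begin{proof}
Fix \(x\) and \(b\). By Lemma~\ref{lem:color}, at most one \(\psi\in\Psi_i\) of color \(b\) has
\(\psi x\in K_1\). The entries of \(P_{0,i}(\psi)\) are nonnegative. For every network \(g\)
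vanishing outside \(K_0\), Lemma~\ref{lem:readout} therefore gives
\[
g^\sharp\bigl(X_{0,i}^{b,\mu\nu}(x)\bigr)
=\sum_{\psi\in\Psi_i,\ \col\psi=b}P_{0,i}(\psi)_{\mu\nu}\,g(\psi x).
\]
If there is no such \(\psi\), both sides are zero.

With \(g=h_{i,m}^\nu\), the sum in the first identity becomes the \(\mu\)-th component of
\[
\sum_{l=0}^{m-1}\sum_{\psi\in\Psi_i}\sum_{\omega\in\Psi_l}
P_{0,i}(\psi)P_{i,l}(\omega)\,g_{i+l}(\omega\psi x).
\]
By \eqref{eq:semigroup}, this is \(h_{0,i+m}(x)-h_{0,i}(x)\). In the same way, the right-hand side
of the second identity becomes the sum of
\((P_{0,i}(\psi)P_{i,m}(\omega))_{\mu\nu'}\Theta(\omega\psi x)\) over all \(\psi\in\Psi_i\) and
\(\omega\in\Psi_m\) with \(\col\omega\,\col\psi=b'\). This condition says that
\(\col(\omega\psi)=b'\), so \eqref{eq:semigroup} applies again.
\end{proof}

\begin{proposition}[Composition of blocks]\label{prop:composition}
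Fix \(m\ge1\). Suppose that every \(\Phi_{i,m}\), \(i\ge0\), has a network of width \(W\ge1\), depth
\(L\), and coefficients at most \(H\ge1\). Then \(\gamma_n\) has a network of width \(CW\), depth
\(L\lceil(n+1)/m\rceil\), and coefficients at most \(CH^2\).
\end{proposition}

\begin{proof}
Begin with the network for \(\Phi_{0,m}\). By Lemma~\ref{lem:forward}, \(\Phi_{0,i+m}\) is obtained
from \(\Phi_{0,i}\) by running \(qp^2\) copies of \(\Phi_{i,m}^\sharp\) in parallel, carrying
\(h_{0,i}\) alongside, and adding outputs. This module has depth \(L\), width at most
\(qp^2(W+1)+2p\), and coefficients at most \(H\). After \(\lceil(n+1)/m\rceil\) blocks in total, the
\(h\)-component is \(\gamma_n\). The interfaces have fixed dimension, so
Remark~\ref{rem:basic}(iii) gives the coefficient bound.
\end{proof}

\subsection{The finite-type theorem}

Put \(\ell_*:=1\) if \(d=1\), and \(\ell_*:=\max\{\ell_0,2\}\) otherwise.

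\begin{theorem}[Finite-type realization]\label{thm:finite-type}
For a system of finite type with growth rate \(\kappa\), one has
\[
\gamma_n\in\Ups_{C\kappa^k,\ \ell_*\lceil(n+1)/k\rceil}(\ReLU;d,p),\qquad n,k\ge1.
\]
For bounded data, the coefficients may be bounded by \(\Lambda^k\), independently of \(n\).
\end{theorem}

\begin{proof}
The map \(\Phi_{i,k}\) is a linear function of the maps \(g_{i+l}\circ\psi\), with \(l<k\) and
\(\psi\in\Psi_l\), and \(\Theta\circ\psi\), with \(\psi\in\Psi_k\). Each has bounded width and depth
at most \(\ell_*\). By Lemma~\ref{lem:growth}, there are at most
\(q\sum_{l\le k}\kappa^l\le C\kappa^k\) of them. Hence \(\Phi_{i,k}\in\Ups_{C\kappa^k,\ell_*}\). For
bounded data, the coefficients of \(\psi\) and the entries of \(P_{i,l}(\psi)\) are at most \(C^k\),
so the coefficients of this network are at most \(C^k\) as well. Now apply
Proposition~\ref{prop:composition}.
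\end{proof}

\begin{corollary}[Every depth on the line]\label{cor:line}
If \(d=1\), then \(\gamma_n\in\Ups_{C\kappa^{n/L},L}(\ReLU;1,p)\) for all \(n,L\ge1\). For bounded
data, the coefficients may be bounded by \(\Lambda^{1+n/L}\).
\end{corollary}

\begin{proof}
Take \(k=\lceil(n+1)/L\rceil\). Then \(k\le1+n/L\) and \(\lceil(n+1)/k\rceil\le L\).
\end{proof}

For \eqref{eq:intro} one has \(\kappa\le M\), so this proves the upper bound in
Theorem~\ref{thm:intro-line}.

\begin{remark}
The composition argument allows each block to have its own size. Suppose that \(g_i\) has width
\(W_i\ge1\) and depth \(L_i\), with no uniform bound. Taking \(k=1\) gives width \(C\max_iW_i\) and
depth \(\sum_{i=0}^n\max\{L_i,2\}\). This extends the architectural estimates of
\cite[Theorem~6.4]{atlas} and \cite[Theorem~4.1]{period} to all systems of finite type.
\end{remark}

\section{One layer per block on a lattice}\label{sec:lattice}

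For \(d\ge2\), Theorem~\ref{thm:finite-type} spends at least two layers on a block of \(k\) stages.
For lattice systems we now reduce this to one, and we also reduce the width when the masks are
finite-valued. Throughout the section, put
\[
\mathsf w_k:=
\begin{cases}
\|A^k\|,&\text{for finite-valued masks},\\
|\det A|^k,&\text{for general masks}.
\end{cases}
\]
We write \(P_{i,l}(\lambda)\) for the matrix attached to \(x\mapsto A^lx-\lambda\), and set it equal
to zero if \(\lambda\notin D_l\).

\subsection{Probes and the window recursion}

Let \(Q\) be a cube containing \(K_0\) in its interior. Clamping the input to \(Q\) does not change
the value of \(\gamma_n\), so we consider \(x\in Q\). Digits will be computed at a nearby
\emph{probe} \(z=x+s\), where
\begin{equation}\label{eq:small-shift}
\|A^is\|_\infty\le1,\qquad0\le i\le n.
\end{equation}
Call \(z\) \emph{\(\delta\)-good} if every coordinate of \(A^iz\), \(1\le i\le n\), has distance at
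least \(\delta\) from \(\Z\).

\begin{lemma}[A majority of good probes]\label{lem:probes}
There are \(\delta\ge C^{-n}\) and shifts \(s_1,\ldots,s_{2d+1}\) satisfying \eqref{eq:small-shift}
such that, for every \(x\in\R^d\), at least \(d+1\) of the points \(x+s_r\) are \(\delta\)-good.
\end{lemma}

\begin{proof}
Let \(H\le C^n\) be the largest modulus of an entry of \(A^0,\ldots,A^n\). Set
\[
Z:=d!\,H^d,\qquad \varepsilon:=\frac1{4dZH},\qquad N:=d(2d+1),\qquad
\delta:=\frac{\varepsilon^N}{2(d+1)Z},
\]
and \(s_r:=(\varepsilon^{(r-1)d+1},\ldots,\varepsilon^{rd})\). Then \eqref{eq:small-shift} holds
because \(dH\varepsilon\le1\).

Suppose that \(x+s_r\) is not \(\delta\)-good for every \(r\) in a set \(I\) of size \(d+1\). For each
\(r\in I\), choose a row \(v_r\) of one of \(A,\ldots,A^n\) such that \(v_r\cdot(x+s_r)\) is within
\(\delta\) of an integer. These are \(d+1\) nonzero integer vectors in \(\R^d\). By Cramer's rule,
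there are integers \(t_r\), not all zero, with \(|t_r|\le Z\) and \(\sum_{r\in I}t_rv_r=0\). Hence
\(\tau:=\sum_{r\in I}t_r\,v_r\cdot s_r\) is within \((d+1)Z\delta=\varepsilon^N/2\) of an integer.

All coordinates of all the shifts are distinct powers of \(\varepsilon\). Thus \(\tau\) is the value
at \(\varepsilon\) of a nonzero integer polynomial of degree at most \(N\), with no constant term
and with coefficients at most \(ZH\) in modulus. Since \(ZH\varepsilon/(1-\varepsilon)\le1/3\), we
have \(|\tau|\le1/3\), and comparison with the lowest-order term gives
\(|\tau|\ge2\varepsilon^N/3\). This is a contradiction.
\end{proof}

Fix a probe \(z=x+s\). Put \(\lambda_0:=0\) and \(\lambda_i:=\lfloor A^iz\rfloor\) for
\(1\le i\le n\), rounding each coordinate down, and set
\[
z_i:=A^iz-\lambda_i,\qquad y_i:=A^ix-\lambda_i.
\]
By \eqref{eq:small-shift}, all these points lie in a fixed cube \(Q'\) centered at the origin. For
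\(l\ge1\) and \(i+l\le n\), define the \emph{digit} \(e_{i,l}:=\lambda_{i+l}-A^l\lambda_i\). Then
\begin{equation}\label{eq:digits}
e_{i,l}=A^lz_i-z_{i+l}=\lfloor A^lz_i\rfloor,\qquad y_{i+l}=A^ly_i-e_{i,l}.
\end{equation}
The digit belongs to \(E_l:=\Z^d\cap(A^lQ'+Q')\), and \(\#E_l\le C|\det A|^l\) by
Lemma~\ref{lem:counts}.

The sets \(A^{-l}(E_l-D_l)\) lie in one ball \(\{|y|\le C_1\}\). Choose \(R_1\) with
\(\eta R_1+C_1\le R_1\) and \(Q'-K_0\subset\{|y|\le R_1\}\), and let
\(\Omega:=\{\alpha\in\Z^d:|\alpha|\le R_1\}\). The \emph{window state} \(S_i\) has the components
\[
S_i^{\alpha,\mu\nu}:=P_{0,i}(\lambda_i+\alpha)_{\mu\nu}\binom1{y_i}\in\R^{1+d},
\qquad\alpha\in\Omega,\quad1\le\mu,\nu\le p.
\]
Its dimension is fixed, and \(S_0\) is an affine function of \(x\). For \(e\in E_l\), define a linear
map \(T_{i,l}(e)\) by
\[
\bigl(T_{i,l}(e)S\bigr)^{\alpha',\mu\nu'}
:=\sum_{\alpha\in\Omega}\sum_{\nu=1}^p
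P_{i,l}(e+\alpha'-A^l\alpha)_{\nu\nu'}
\begin{pmatrix}1&0\\-e&A^l\end{pmatrix}S^{\alpha,\mu\nu}.
\]

\begin{lemma}[Window recursion]\label{lem:window}
One has \(S_{i+l}=T_{i,l}(e_{i,l})S_i\), and
\begin{equation}\label{eq:window-readout}
\gamma_n^\mu(x)=g_0^\mu(x)+\sum_{i=1}^n\sum_{\alpha\in\Omega}\sum_{\nu=1}^p
\bigl(g_i^\nu(\,\cdot-\alpha)\bigr)^\sharp\bigl(S_i^{\alpha,\mu\nu}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:semigroup}, we have
\[
P_{0,i+l}(\lambda_{i+l}+\alpha')
=\sum_{\alpha\in\Z^d}P_{0,i}(\lambda_i+\alpha)\,P_{i,l}(e_{i,l}+\alpha'-A^l\alpha).
\]
A nonzero term requires \(\alpha\in A^{-l}\alpha'+A^{-l}(E_l-D_l)\). For \(\alpha'\in\Omega\), this
implies \(|\alpha|\le\eta R_1+C_1\le R_1\), so the sum may be restricted to \(\Omega\). Together
with \eqref{eq:digits}, this proves the recursion.

In \eqref{eq:expansion}, the term of level \(i\) with translation \(\lambda_i+\alpha\) is
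\(P_{0,i}(\lambda_i+\alpha)g_i(y_i-\alpha)\). It vanishes unless \(\alpha\in Q'-K_0\), and then
\(\alpha\in\Omega\). Formula \eqref{eq:perspective} now gives \eqref{eq:window-readout}.
\end{proof}

Thus every probe leads to the same value \(\gamma_n(x)\), although different probes may have
different digits.

\subsection{The selected matrix action}

For integer vectors \(e',e\), the \emph{indicator} \([e'=e]=\ReLU(1-\|e'-e\|_1)\) takes two layers
of width at most \(2d\). We also use a version with several selectors of the gate in
\cite{affine}, which goes back to \cite{refinable}. If \(\chi_1,\ldots,\chi_r\in\{0,1\}\) and
\(\|v\|_\infty\le\Gamma\), then
\begin{equation}\label{eq:gate}
\chi_1\cdots\chi_r\,v
=\ReLU\Bigl(v-\Gamma\sum_t(1-\chi_t)\mathbf1\Bigr)
-\ReLU\Bigl(-v-\Gamma\sum_t(1-\chi_t)\mathbf1\Bigr).
\end{equation}

\begin{lemma}[One-layer update of a block]\label{lem:selected}
Let \(k\ge1\) and \(i+k\le n\). There is a list of at most \(C\mathsf w_k\) indicators
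\([e_{i',l'}=e]\), with \(i\le i'<i'+l'\le i+k\), and one hidden layer of width \(C\mathsf w_k\) with
the following property. When its inputs are these indicators and \(S_i\), all of
\(S_{i+1},\ldots,S_{i+k}\) are readouts of it. For bounded data, its coefficients are at most
\(C^n\).
\end{lemma}

\begin{proof}
For general masks, write
\[
S_{i+l}=\sum_{e\in E_l}[e_{i,l}=e]\;T_{i,l}(e)S_i,\qquad1\le l\le k,
\]
and apply \eqref{eq:gate} to each term. There are \(\sum_{l\le k}\#E_l\le C|\det A|^k\) indicators
and gates, and each gate has a fixed number of neurons.

Now let the mask entries lie in a finite set \(\mathcal A\). For each \(l\le k\), split the interval
from \(i\) to \(i+l\) into \(r\le d+1\) consecutive parts of length at most \(\lceil k/(d+1)\rceil\).
By Lemma~\ref{lem:window}, \(S_{i+l}\) is obtained from \(S_i\) by applying the corresponding \(r\)
matrices \(T_{i',l'}(e_{i',l'})\).

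Consider one part, and let \(e\in E_{l'}\). An entry of \(T_{i',l'}(e)\) is an integer of modulus at
most \(C^k\), multiplied by a sum of at most \((p\,\#J)^{l'}\) products of \(l'\) elements of
\(\mathcal A\). Real numbers commute, so these products take at most \((k+1)^{\#\mathcal A}\)
values. The entry is therefore an integer combination of these values, with integers of \(O(k)\)
binary digits. Expanding the integers in binary gives
\[
T_{i',l'}(e)=\sum_{Y\in\mathcal Y}\chi_Y(e)\,Y,\qquad\chi_Y(e)\in\{0,1\}.
\]
Here \(\mathcal Y\) is a list of at most \(Ck^{\#\mathcal A+1}\) matrices that does not depend on
\(e\). Each is a matrix unit times a signed power of two times one of the above values. The bit
\(\chi_Y(e_{i',l'})=\sum_{e\in E_{l'}}\chi_Y(e)[e_{i',l'}=e]\) is a linear function of the
indicators for this part.

Multiplying out the \(r\) factors, each with its own list and bits, we obtain
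\[
S_{i+l}=\sum_{Y_1,\ldots,Y_r}\chi_{Y_1}\cdots\chi_{Y_r}\;Y_r\cdots Y_1S_i.
\]
Every term is one gate \eqref{eq:gate}. Over all \(l\le k\), the number of gates is polynomial in
\(k\), and the number of indicators is at most
\[
Ck\,|\det A|^{k/(d+1)}\le Ck\,\rho(A)^{kd/(d+1)}.
\]
Since \(\rho(A)>1\), both numbers are at most \(C\rho(A)^k\le C\|A^k\|\).

In either case, let \(\Gamma\) bound all gated vectors for all \(x\in Q\) and all probes. Such a
bound exists because \(y_i\in Q'\) and only finitely many matrices occur. For bounded data, these
matrices and the states have entries at most \(C^n\), so we may take \(\Gamma\le C^n\).
\end{proof}

\subsection{The pipelined network}

A block passes through several layers. However, its digits depend on the preceding digits through
one layer only, and the same is true of its states. Consecutive blocks can therefore start one
layer apart.

\begin{proposition}[Pipelined realization]\label{prop:pipeline}
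There is an integer \(c_0\), depending only on \(d\) and \(\ell_0\), such that every lattice system
satisfies
\[
\gamma_n\in\Ups_{C\mathsf w_k,\ \lceil n/k\rceil+c_0}(\ReLU;d,p),\qquad1\le k\le n.
\]
For bounded data, the coefficients may be bounded by \(\Lambda^n\).
\end{proposition}

\begin{proof}
Take \(\delta\) and the shifts from Lemma~\ref{lem:probes}. For one shift \(s\), we first construct a
network that returns \(\gamma_n(x)\) whenever the probe of the clamped input is \(\delta\)-good. If
\(b\) is a positive integer, \(|u|\le b\), and \(\operatorname{dist}(u,\Z)\ge\delta\), then
\begin{equation}\label{eq:floor}
\lfloor u\rfloor=-b+\frac1\delta\sum_{j=-b+1}^{b}\bigl(\ReLU(u-j+\delta)-\ReLU(u-j)\bigr).
\end{equation}

Layer \(1\) clamps the input to \(Q\). We call the result \(x\) and carry it through layer \(4\). For
\(0\le t<\lceil n/k\rceil\), block \(t\) consists of the levels \(tk+l\le n\) with \(1\le l\le k\). It
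is processed as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Layer \(t+2\) reads \(z_{tk}\) from layer \(t+1\), carries it, and computes all the digits
\(e_{tk,l}=\lfloor A^lz_{tk}\rfloor\) by \eqref{eq:floor}. This is exact for a good probe, since
\(A^lz_{tk}\equiv A^{tk+l}z\pmod{\Z^d}\). By Lemma~\ref{lem:counts}(iii), it takes at most
\(C\sum_{l\le k}\|A^l\|\le C\mathsf w_k\) neurons. By \eqref{eq:digits}, all the points \(z_{tk+l}\)
and all digits between levels \(tk,\ldots,tk+k\) are readouts of this layer.
\item Layers \(t+3\) and \(t+4\) compute the indicators required by Lemma~\ref{lem:selected}.
\item Layer \(t+5\) is the layer of that lemma. Its other input, \(S_{tk}\), is also a readout of
layer \(t+4\). For \(t\ge1\) it comes from step (iii) of block \(t-1\), and for \(t=0\) from the
carried value of \(x\).
\item Layers \(t+6,\ldots,t+5+\ell_0\) evaluate the terms of \eqref{eq:window-readout} that belong to
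the block. This takes width \(Ck\le C\mathsf w_k\).
\end{enumerate}
A separate network computes \(g_0(x)\). Its output and those of step (iv) are added to a running
sum carried by \(2p\) neurons. Each layer serves at most \(\ell_0+4\) blocks. Thus the width is at
most \(C\mathsf w_k\), and the depth is at most \(\lceil n/k\rceil+\ell_0+4\). For a good probe,
induction on \(t\) shows that all digits and states are exact, and Lemma~\ref{lem:window} identifies
the output.

Run the \(2d+1\) networks in parallel and take the median of each output coordinate. At least
\(d+1\) of them return the correct value, so the median is correct whatever the others return.

For bounded data, every coefficient is a sum of at most \(C^n\) products of a bounded number of
factors. Each factor is at most \(C^n\), by \(k\le n\), the bound \(\delta^{-1}\le C^n\), and
Lemma~\ref{lem:selected}.
\end{proof}

The choice \(k=\lceil n/L\rceil\) gives the upper bounds in Theorem~\ref{thm:intro-lattice}.

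\subsection{The lattice theorem}

The coefficients in Proposition~\ref{prop:pipeline} grow with \(n\). We can stop this growth by
restarting the pipeline every \(m\) stages.

\begin{theorem}[Lattice realization]\label{thm:lattice}
There is an integer \(c_1\), depending only on \(d\) and \(\ell_0\), such that for every lattice
system, all \(n\ge1\), and all \(1\le k\le m\), one has
\[
\gamma_n\in\Ups_{C\mathsf w_k,L}(\ReLU;d,p),\qquad
L=\Bigl\lceil\frac{n+1}m\Bigr\rceil\Bigl(\Bigl\lceil\frac mk\Bigr\rceil+c_1\Bigr).
\]
For bounded data, the coefficients may be bounded by \(\Lambda^m\), independently of \(n\).
\end{theorem}

\begin{proof}
We claim that each component of \(\Phi_{i,m}\) is a component of an \(m\)-th iterate for the same
lattice system. For \(h_{i,m}\), use the masks and data of levels \(i,\ldots,i+m-1\) and the zero
seed.

For \(X_{i,m}^{b,\mu\nu}\), index the components by \(F\times\{1,\ldots,p\}\). Replace \(a_{i+l,j}\) by
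the matrix whose block in position \((b',\col(\varphi_j)b')\) is \(a_{i+l,j}\) for every \(b'\in F\),
and whose other blocks are zero. In the product of these matrices along a word representing
\(\psi\), block row \(1\) contains the original product in column \(\col\psi\) and zeros elsewhere.
Take zero forcing, and let the seed be one coordinate of \(\Theta\) times the unit vector with
index \((b,\nu)\). Component \((1,\mu)\) of the \(m\)-th iterate is then that coordinate of
\(X_{i,m}^{b,\mu\nu}\).

These auxiliary data are supported in \(K_1\) and have bounded width and depth at most
\(\max\{\ell_0,2\}\). Bounded data and finite-valued masks keep these properties. Applying
Proposition~\ref{prop:pipeline} to the fixed number of components gives
\(\Phi_{i,m}\in\Ups_{C\mathsf w_k,\lceil m/k\rceil+c_1}\), with coefficients at most \(\Lambda^m\) for
bounded data. Proposition~\ref{prop:composition} completes the proof.
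\end{proof}

\section{Lower bounds and optimal exponents}\label{sec:lower}

Counting pieces along a line gives the lower bounds for stationary masks. To obtain the
determinant, we count linearly independent values instead. Dimension arguments of this kind are
familiar for arithmetic circuits \cite{shoup}.

\begin{lemma}[Dimension of the set of values]\label{lem:dimension}
Let \(\F\) be a subfield of \(\R\), and let \(f\in\Ups_{W,L}(\ReLU;d,1)\) have arbitrary real
coefficients. Then \(f(\F^d)\) spans an \(\F\)-vector space of dimension at most \((d+1)(W+1)^L\).
\end{lemma}

\begin{proof}
On \(\F^d\), the input of a first-layer neuron lies in the \(\F\)-span of its \(d\) weights and its
bias. Its output lies in the same space, since \(\ReLU(t)\in\{0,t\}\). Suppose that each neuron of
a layer takes values in its own subspace of dimension at most \(N\ge1\). Then any readout of that
layer takes values in a subspace of dimension at most \(WN+1\le(W+1)N\). Induction over the layers
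proves the claim.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix a system of finite type. Let \(p=1\), \(B_r=0\), and
\(\gamma_0(y):=\max\{0,1-\|y\|_\infty/\varepsilon\}\), with \(\varepsilon>0\) rational and sufficiently
small. In each of the following cases there is \(c>0\) such that \(\gamma_n\in\Ups_{W,L}\) implies
the stated inequality, for all \(n,W,L\ge1\).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If \(d=1\) and all mask entries equal \(1\), then \((W+1)^L\ge c\,\kappa^n\).
\item For a lattice system in which \(J\) meets every coset of \(A\Z^d\), there is a stationary mask
with entries in \(\{0,1\}\) for which \((W+1)^L\ge c\,\|A^n\|\).
\item In every dimension, there is a sequence of masks with entries in \([1,2]\) for which
\((W+1)^L\ge c\,\kappa^n\).
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the windows and the coloring with \([-1,1]^d\subset K_0\), and take \(\varepsilon\le1/4\).
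Here \eqref{eq:expansion} reads
\(\gamma_n(x)=\sum_{\psi\in\Psi_n}P_{0,n}(\psi)\gamma_0(\psi x)\). On a line, each affine piece of
\(\gamma_n\) meets at most one component of \(\{\gamma_n>0\}\). By Remark~\ref{rem:basic}(v), there
are at most \((W+1)^L\) such components.

For (i), put \(I:=[-\varepsilon,\varepsilon]\). Since \(\mathcal N(K_1)\) is finite, we can choose
\(\varepsilon\) so that each \(\tau\in\mathcal N(K_1)\) with \(\tau(I)\cap I\ne\emptyset\) fixes \(0\).
Any two of the intervals \(\psi^{-1}(I)\), \(\psi\in\Psi_n\), are then disjoint or concentric. At
most \(q\) of them share a center, and all the \(P_{0,n}(\psi)\) are positive. Hence
\(\{\gamma_n>0\}\) has at least \(\kappa^n/q\) components.

For (ii), let the mask be the indicator of a complete residue system in \(J\). Then
\(\{\gamma_n>0\}\subset K_0\) is a disjoint union of \(|\det A|^n\) open sets
\(A^{-n}(\lambda+(-\varepsilon,\varepsilon)^d)\), of total volume \((2\varepsilon)^d\). Choose a
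Euclidean unit vector \(v\) with \(\|A^nv\|_2=\|A^n\|\). By Fubini's theorem, some line parallel to
\(v\) meets the union in length at least \(c\). It meets each of the sets in an open interval of
length at most \(2\varepsilon\sqrt d/\|A^n\|\). This gives at least \(c\|A^n\|\) components on that
line.

For (iii), let \(\F\) be the countable field generated by the coefficients of the \(\varphi_j\).
Choose the numbers \(a_j^{[r]}\in[1,2]\) algebraically independent over \(\F\). Distinct words of
length \(n\) give distinct monomials in these numbers. Therefore the \(P_{0,n}(\psi)\),
\(\psi\in\Psi_n\), are linearly independent over \(\F\).

Let \(\Psi\subset\Psi_n\) be a color class with at least \(\kappa^n/q\) elements. For
\(\psi'\in\Psi\), the point \(x=\psi'^{-1}(0)\) lies in \(\F^d\), and every \(\gamma_0(\psi x)\) lies in
\(\F\). In the expansion of \(\gamma_n(x)\), the coefficient of \(P_{0,n}(\psi')\) is \(1\). By
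Lemma~\ref{lem:color}, the coefficient of \(P_{0,n}(\psi)\) is \(0\) for every other \(\psi\in\Psi\).
These \(\#\Psi\) values of \(\gamma_n\) are thus linearly independent over \(\F\), and
Lemma~\ref{lem:dimension} gives \((d+1)(W+1)^L\ge\kappa^n/q\).
\end{proof}

If \((W+1)^L\ge c\,\xi^n\) with \(c\le1\le W\), then \(W\ge\frac c2\,\xi^{n/L}\). Together with
Lemma~\ref{lem:counts}, this completes the proofs of Theorems~\ref{thm:intro-line}
and~\ref{thm:intro-lattice}. It also shows that Corollary~\ref{cor:line} is sharp for every system
of finite type on the line.

\begin{corollary}[Least depth at a given width]\label{cor:least-depth}
For a lattice system, put \(\xi:=\rho(A)\) for finite-valued masks and \(\xi:=|\det A|\) for general
masks. As \(W\to\infty\) and \(n/\log W\to\infty\), the iterate \(\gamma_n\) has a realization of width
\(W\) and depth at most
\[
(1+o(1))\,\frac{n\log\xi}{\log W}.
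\]
For bounded data, its coefficients are bounded in terms of \(W\), independently of \(n\). If \(J\)
meets every coset of \(A\Z^d\), the constant \(\log\xi\) cannot be lowered in either class.
\end{corollary}

\begin{proof}
Let \(k\) be the largest integer for which the width bound in Theorem~\ref{thm:lattice} is at most
\(W\). Since \(\mathsf w_k^{1/k}\to\xi\), one has \(k\sim\log W/\log\xi\). Take \(m=kt\), where
\(t:=\min\{k,\lfloor\sqrt{n/k}\rfloor\}\). Then \(t\to\infty\) and \(t=o(n/k)\), so the depth is at most
\[
\Bigl(\frac{n+1}{kt}+1\Bigr)(t+c_1)=(1+o(1))\frac nk.
\]
The coefficients are at most \(\Lambda^{k^2}\). In the other direction, parts (ii) and (iii) of
Theorem~\ref{thm:lower} give examples with \(L\ge(n\log\xi-C)/\log(W+1)\).
\end{proof}

\section{Examples and geometric consequences}\label{sec:examples}

We verify the finite type condition for two families of maps outside the lattice setting. Recall
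that a Pisot number is a real algebraic integer \(\beta>1\) whose other conjugates have modulus
less than one.

\begin{corollary}[Pisot dilations]
Let \(\beta\) be a Pisot number, and let \(\varphi_jt=\beta t-b_j\), where the
\(b_j\in\mathbb Q(\beta)\) are not all equal. Then
\(\gamma_n\in\Ups_{C\beta^{n/L},L}(\ReLU;1,p)\) for all \(n,L\ge1\). If \(\beta<2\) and the shifts are
\(0\) and \(1\), this order of width is optimal already for a stationary scalar mask.
\end{corollary}

\begin{proof}
We use the classical argument of Garsia \cite{garsia}. Choose a positive integer \(s\) with
\(sb_j\in\Z[\beta]\) for all \(j\). An element of \(\mathcal N(K)\) is a translation by some
\(\zeta=\sum_{l<k}(b_{j_l}-b_{j'_l})\beta^l\in K-K\). Under every other embedding of
\(\mathbb Q(\beta)\), this sum is bounded by a convergent geometric series. Thus \(s\zeta\) is an
algebraic integer of bounded degree with bounded conjugates, and there are only finitely many of
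these. The system therefore has finite type.

The intervals \(\psi^{-1}(K_1)\), \(\psi\in\Psi_k\), are \(\beta^k\) times shorter than \(K_1\), lie in
\(K_1\), and cover no point more than \(q\) times. Hence \(\kappa\le\beta\), and
Corollary~\ref{cor:line} applies. In the last case, \(I=[0,1/(\beta-1)]\) is the union of its two
preimages. So the sets \(\psi^{-1}(I)\), \(\psi\in\Psi_k\), cover \(I\), which gives \(\kappa=\beta\).
Optimality follows from Theorem~\ref{thm:lower}(i).
\end{proof}

This includes the cascades associated with Bernoulli convolutions for the golden ratio.

\begin{corollary}[Crystallographic rules]
Let \(G_0\) be a discrete group of Euclidean isometries, and let \(A\) be an expanding similarity
with \(AG_0A^{-1}\subset G_0\). For a refinement system with all \(\varphi_j\in G_0A\), the iterate
\(\gamma_n\) has an exact realization of fixed width and depth \(O(n)\). For bounded data, its
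coefficients are bounded independently of \(n\).
\end{corollary}

\begin{proof}
One has \(\Psi_k\subset G_0A^k\). Hence \(\mathcal N(K)\) consists of elements \(\tau\in G_0\) with
\(\tau(K)\cap K\ne\emptyset\), and discreteness makes this set finite. Apply
Theorem~\ref{thm:finite-type} with \(k=1\).
\end{proof}

\begin{remark}[Recursive curves]
In \cite{loop,affine}, open and finite-state curves, including those of Hilbert and Morton type,
are reduced to \(M\)-ary recursions for a compactly supported defect. The forcing and the anchor
profiles lie in fixed finite-dimensional CPwL spans. Corollary~\ref{cor:line} applies to the
defect, and adding the anchor costs bounded width. The \(n\)-th curve therefore has width
\(O(M^{n/L})\) at every depth \(L\).
\end{remark}

\section{Conclusions}\label{sec:conclusions}

On the line, affine refinement iterates can be realized at every depth with the width predicted by
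the worst-case piece count, up to a constant factor. Matrix masks, forcing and stage dependence do
not change the order. On higher-dimensional lattices, stage dependence does matter: the optimal
exponent changes from the spectral radius of the dilation to its determinant. The fixed-width
theorem itself needs neither a lattice nor backward evaluation, since a finite coloring and the
homogeneous lift suffice.

Some gaps remain. For \(d\ge2\), the lattice bounds differ by an additive constant in the depth. For
stationary masks they also differ by a polynomial factor in \(n/L\) in the width, when a dominant
eigenvalue has a nontrivial Jordan block. For other systems of finite type with \(d\ge2\), we have
found the worst-case exponent only within the factor \(\ell_*\). Systems that are not of finite
type are not covered.

\end{document}
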